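\documentclass{ifacconf}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{natbib}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{exam}{Example}
\newcommand{\eop}{\hfill\ensuremath{\Box}}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{Bounded Linear Contracts for LTI Components of Unknown Order:\\ Worst-Case Theory and Computational Tools}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Assume/guarantee contracts allow a network to be analysed before its components are chosen. The known compositional tests for contracts given by linear inequalities do not use the fact that the components will be linear and time-invariant (LTI), and they can be exponentially conservative. We determine the worst case of a network, with or without feedback, over all LTI components of all orders that satisfy their contracts. Systems start at rest, and contracts are bounded and strictly feasible. For rational data, the worst case can be computed to any precision whenever the network is robustly stable. For a fixed such network, components of order $\exp(O(\log^2(1/\eps)))$ come within $\eps$ of it. We also bound the worst-case peak gain independently of the orders. For $N$ single-input single-output components the bound is $O(\beta^{N/2+3})$, where $\beta$ is the worst-case $\ell_2$-gain of the loop, and the exponent cannot be lowered below $N/2+1$. For cascades of such components, linear programming gives the growth rate of the peak gain to any precision.
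\end{abstract}

\end{frontmatter}

\section{Introduction}
A large control system is usually specified long before its parts exist. At that stage the designer knows what each supplier will promise, but not which dynamics will be delivered. Contract theory describes this situation by attaching assumptions and guarantees to each component (\cite{Benveniste2018}). The design is correct if every choice of components that honour their contracts yields a network that honours its own.

\cite{Sharf2020} introduced contracts given by time-invariant linear inequalities on inputs and outputs. Their systems are linear and time-invariant (LTI), and a main purpose of the framework is to leave the order of each component open. Linear programming (LP) tests are available for satisfaction by a known system (\cite{Sharf2021b}), and for refinement and composition (\cite{Sharf2021a,Sharf2022}). The latter tests compare sets of signals. They therefore guard against every output that a contract allows, including outputs that no LTI implementation can produce. When such a test fails, it is unknown whether any admissible choice of components is actually unsafe. Refinement has been characterized in terms of implementations for contracts given by linear equations (\cite{Shali2021}), but these do not express bounds.

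The same gap appears in robust control. For the $\ell_2$-gain, the worst case over LTI uncertainty is described by the structured singular value (\cite{Packard1993}). Safety depends on the peak-to-peak gain instead. There, the conditions of \cite{Khammash1991} are exact for time-varying or nonlinear uncertainty, and only sufficient for LTI uncertainty; see also \cite{Dahleh1995}. We are not aware of an earlier non-conservative method for peak performance in the LTI case. There are two obstacles. First, the implementations of a contract do not form a compact set, so they cannot be covered by finitely many small balls. Second, a uniform stability margin does not in general bound the peak gain. The comparison of \cite{Boyd1987} degrades with the order, and a bounded family of impulse responses can have a uniform margin and unbounded closed-loop peak gains (\cite{Nikolski1999}).

In this paper we overcome both obstacles for systems at rest and for bounded, strictly feasible linear contracts. The key fact is that every implementation is close to a short impulse response followed by delayed copies of finitely many short waveforms, which we call echoes. Moving the echoes apart keeps the contract valid and, in the limit, does not improve the network's performance. This leads to the following results.
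\begin{itemize}
\item The worst case over all orders is computable to any precision for every robustly stable network with rational data (Theorems \ref{thm.Main} and \ref{thm.Peak}). Feedback, multivariable components and repeated components are allowed. For a fixed network, a quasi-polynomial order suffices to approach it (Theorem \ref{thm.Order}).
\item Under linear contracts, a uniform bound on the $\ell_2$-gain of the loop does imply a uniform bound on its peak gain. For single-input single-output (SISO) components the dependence is polynomial, with a nearly optimal exponent (Theorem \ref{thm.Peak}).
\item For cascades of SISO components, the growth rate of the worst-case peak gain equals a frequency-domain quantity that LP can approximate (Theorem \ref{thm.Cascade}).
\item For symmetric assumptions, the computation extends to additional $\ell_2$-gain contracts as long as the worst-case peak gain is finite. These contracts place no restriction on the echoes (Theorem \ref{thm.Mixed}).
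\end{itemize}

Several of our tools are classical. Long time shifts were used to make constraints additive by \cite{Megretski1993}. Widely separated powers serve as independent variables in the theory of absolutely convergent Fourier series (\cite{Kahane1970}). Our decomposition is in the spirit of concentration-compactness (\cite{Lions1984}), and the sampling step is Maurey's method (\cite{Pisier1981}).

Section \ref{sec.Setting} states the problem, and Section \ref{sec.Echo} introduces echo models. Section \ref{sec.Tools} contains the main results. Section \ref{sec.Examples} gives examples, including the lower bounds.

\paragraph*{Notation}
The variable $z$ is the unit delay, and a causal LTI system is identified with its power series $\sum_{t\ge0}F_tz^t$. For a matrix or tuple $F$ of power series in one or several variables, $\|F\|$ is the sum of the absolute values of all coefficients of all entries. This norm is submultiplicative, and it equals the peak-to-peak gain for a SISO system. We call $F$ stable if $\|F\|<\infty$. The $\ell_2$-gain $\|F\|_\infty$ is the largest spectral norm of $F(z)$ on $|z|=1$. For a constant matrix or a multi-index, $|\cdot|$ is the sum of the moduli of the entries. For $\chi:\Z\to[0,1]$ we write $\chi\odot F=\sum_t\chi(t)F_tz^t$. A \emph{probability polynomial} has nonnegative coefficients that sum to one. The letters $C$ and $c$ denote large and small positive constants, which may change between occurrences. They depend only on the problem data, and never on the unknown components.

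\section{Contracts on Components of Unknown Order}\label{sec.Setting}
In this section we define contracts and networks, and state the verification problem. Signals are indexed by $\Z$ and vanish before some time, and systems are at rest before that time. This differs from \cite{Sharf2020}, who allow a set of initial states and impose no constraint linking the first sample to a zero past.

\begin{definition}
A \emph{linear contract} $\C=(\D,\Omega)$ has the form
\begin{align*}
\D&=\Big\{d:\ \sum_{j=0}^m A^jd(k-j)\le a^0,\ \forall k\Big\},\\
\Omega&=\{(d,y):\ (a_ry+b_rd)(k)\le1,\ \forall k,\ \forall r\},
\end{align*}
where the $A^j$ are matrices and $a_r,b_r$ are finitely many polynomial row vectors. A system $g$ \emph{satisfies} $\C$ if $(d,gd)\in\Omega$ for all $d\in\D$.
\end{definition}

For a row vector $f$ of power series, let
\[
h(f)=\sup_{d\in\D}\ \sum_{t\ge0}f_t\,d(-t).
\]
Since $\D$ is shift-invariant, $g$ satisfies $\C$ if and only if $h(a_rg+b_r)\le1$ for all $r$.

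\begin{exam}\label{ex.Unit}
The SISO \emph{unit contract} $\U$ assumes $|d(k)|\le1$ and guarantees $|y(k)|\le1$. Here $h(f)=\|f\|$, so $g$ satisfies $\U$ if and only if $\|g\|\le1$. Any such $g$ commutes with $1-z$, and hence maps inputs with increments at most $\eps$ to outputs with increments at most $\eps$. Comparing sets of signals only gives the bound $2$ on the output increments.
\end{exam}

\subsection{Networks}
Consider unknown components $g=(g_1,\ldots,g_N)$ with given input and output dimensions. Each has to satisfy finitely many linear contracts. We number all their guarantee inequalities by $r$. We write $h_r$ for the function $h$ of the corresponding assumptions, and $a_rg$ for $a_r$ times the corresponding component. The set of implementations is
\[
\K=\{g\text{ of finite order}:\ h_r(a_rg+b_r)\le1,\ \forall r\}.
\]
The components are connected through known stable systems $M,E,H,J$ of finite order:
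\[
u=My+Ed,\qquad y=gu,\qquad v=Hy+Jd.
\]
Here $g$ stands for a block-diagonal matrix in which each $g_i$ occurs once or several times. Put
\[
R(g)=(I-Mg)^{-1},\qquad T(g)=J+HgR(g)E.
\]
The network is \emph{stable} for $g$ if $R(g)$ exists as a power series and is stable.

The network has a linear contract of its own, whose assumptions on $d$ give a function $h_0$. We treat its guarantee inequalities one at a time and absorb their coefficients into $H$ and $J$. Thus $v$ is scalar and the requirement is $v(k)\le1$. Linear requirements on internal signals can be treated in the same way. Define
\begin{gather*}
\theta^\star=\sup_{g\in\K}h_0(T(g)),\qquad
\Gamma=\sup_{g\in\K}\|R(g)\|,\\
\beta=\sup_{g\in\K}\max\{1,\|R(g)\|_\infty\},
\end{gather*}
and let all three be infinite if some $g\in\K$ makes the network unstable. The design is correct exactly when $\theta^\star\le1$.

\begin{definition}
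The network is \emph{robustly stable} if, for some $\eta>0$, it is stable for all $g$ of finite order with $h_r(a_rg+b_r)\le1+\eta$ for all $r$.
\end{definition}

The following assumption is in force throughout the paper.
\begin{assumption}\label{as.Main}
(a) Every set of assumptions, local or global, has $a^0>0$ and includes upper and lower bounds on each input coordinate. (b) Every component has a contract that guarantees upper and lower bounds on each output coordinate. (c) Some polynomial $g^\circ$ satisfies $h_r(a_rg^\circ+b_r)<1$ for all $r$.
\end{assumption}

By (a), each $h$ is sublinear and satisfies $h(zf)=h(f)$ and $c\|f\|\le h(f)\le C\|f\|$. In particular, it is Lipschitz. By (b), $\|g\|\le C$ on $\K$. Exact equations, which (c) excludes from the guarantees, belong in the known part of the network.

We call functions $\chi_j:\Z\to[0,1]$ \emph{windows of scale $L$} if $\sum_j\chi_j(t)\le1$ and $\sum_j|\chi_j(t+1)-\chi_j(t)|\le2/L$ for all $t$.

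\begin{lem}\label{lem.Windows}
For windows of scale $L$ and stable $f$,
\[
\sum_jh(\chi_j\odot f)\le(1+C/L)\,h(f).
\]
Moreover, for $\deg f\le n$, let $h^L(f)$ be the value of the LP obtained by restricting $d$ to vanish outside $[-n-L,L]$. Then $h^L(f)\le h(f)\le(1+C/L)h^L(f)$.
\end{lem}
\begin{pf}
Take $d_j\in\D$ for finitely many $j$, and let $d(k)=\sum_j\chi_j(-k)d_j(k)$. As $\D$ is bounded, $\sum_sA^sd(k-s)$ differs by at most $C/L$ from
\[
\sum_j\chi_j(-k)\sum_sA^sd_j(k-s)\le a^0.
\]
Since $a^0>0$, it follows that $d/(1+C/L)\in\D$. Also,
\[
\sum_tf_td(-t)=\sum_j\sum_t\chi_j(t)f_td_j(-t).
\]
Taking suprema over the $d_j$ proves the first claim. For the second, apply the same construction with one window that equals $1$ on $[0,n]$ and falls linearly to $0$ over $L$ steps on each side. \eop
\end{pf}

\section{Echo Models}\label{sec.Echo}
The set $\K$ is not compact, because part of an impulse response can be moved arbitrarily far in time. In this section we replace the unknown delays by formal variables. What remains can be approximated by a finite set.

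\begin{definition}
An \emph{echo model} is an expression
\[
e(z,w)=f_0(z)+\sum_{l=1}^nw_lf_l(z),
\]
where the $f_l$ are polynomial tuples of the same shape as $g$. We call $f_0$ the \emph{head}. Each \emph{echo} $f_l$, $l\ge1$, vanishes in all components but one. The model is \emph{admissible} if, for all $r$,
\[
\cost_r(e)=h_r(a_rf_0+b_r)+\sum_{l\ge1}h_r(a_rf_l)\le1.
\]
An \emph{instance} $e(\delta)$ is obtained by substituting a probability polynomial $\delta_l(z)$ for each $w_l$.
\end{definition}

If $e$ is admissible, then $\|e\|\le C$. Its head lies in $\K$, and so do all its instances, by sublinearity and shift-invariance of $h_r$. The next lemma is an approximate converse. Statements about computability refer to rational problem data. In that case a rational $g^\circ$ can be found by search, and the constants in this section and in Theorem \ref{thm.Main} are computable.

\begin{lem}\label{lem.Cover}
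For every integer $L\ge C$, one can compute a finite set $\E_L$ of echo models, of degree less than $2L$ in $z$ and with all costs at most $1-1/L$, with the following property. Every $g\in\K$ satisfies $\|g-e(\delta)\|\le C/L$ for some instance of some $e\in\E_L$. The constants depend only on the component contracts and $g^\circ$.
\end{lem}
\begin{pf}
Let $\chi_j(t)=\max\{0,1-|t-jL|/L\}$ for $j\ge0$. These are windows of scale $L$, and $g=\sum_j\chi_j\odot g$. The coefficient of $z^t$ in $a_r(\chi_j\odot g)-\chi_j\odot(a_rg)$ is
\[
\sum_s\big(\chi_j(t-s)-\chi_j(t)\big)a_{r,s}\,g_{t-s}.
\]
Hence the norms of these differences sum, over $j$, to at most $C/L$. Likewise, $\sum_{j\ge1}\|\chi_j\odot b_r\|=\|b_r-\chi_0\odot b_r\|\le C/L$. Applying Lemma \ref{lem.Windows} to $a_rg+b_r$ gives
\begin{multline}\label{eq.Chop}
h_r\big(a_r(\chi_0\odot g)+b_r\big)+\sum_{j\ge1}h_r\big(a_r(\chi_j\odot g)\big)\\ \le1+C/L.
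\end{multline}
Set $f_0=\chi_0\odot g$. Split every other piece into its $N$ components. This leaves \eqref{eq.Chop} unchanged, as each $r$ involves one component. Discard all but finitely many pieces, of total norm at most $1/L$. Each remaining piece has the form $z^t\varphi$ with $\deg\varphi<2L$.

Fix a rational $1/L$-net $\varphi_1,\ldots,\varphi_n$ for the one-component polynomials of norm one and degree less than $2L$. Replace each nonzero piece $z^t\varphi$ by $\|\varphi\|z^t\varphi_l$, where $\varphi_l$ is nearest to $\varphi/\|\varphi\|$. Collecting equal indices $l$ yields
\[
f_0+\sum_l\delta_l\lambda_l\varphi_l,\qquad \lambda_l\ge0,\quad\sum_l\lambda_l\le\|g\|,
\]
with probability polynomials $\delta_l$. Round $f_0$ and $\lambda$ to a rational grid, with total error at most $1/L$. The model $e'=f_0+\sum_lw_l\lambda_l\varphi_l$ now belongs to a finite list that does not depend on $g$. It has an instance within $C/L$ of $g$, and its costs are at most $1+C/L$.

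Finally, let $e=(1-\tau)e'+\tau g^\circ$. By convexity and Assumption \ref{as.Main}(c), a choice $\tau=C/L$ makes all costs at most $1-3/L$. It moves the instance by at most $C/L$. Using Lemma \ref{lem.Windows}, evaluate the costs of all candidates $e$ with error at most $1/L$. Let $\E_L$ consist of those whose computed costs are at most $1-2/L$. \eop
\end{pf}

We next evaluate the network on an echo model. If the network is stable for the head, then
\begin{equation}\label{eq.Series}
R(e)=\sum_{s\ge0}\big(R(f_0)M(e-f_0)\big)^sR(f_0)
\end{equation}
is a formal power series in $w$ with stable coefficients. Write $R(e)=\sum_\alpha R_\alpha(z)w^\alpha$ and $T(e)=\sum_\alpha T_\alpha(z)w^\alpha$, and define
\[
\Gamma(e)=\sum_\alpha\|R_\alpha\|,\qquad\Theta(e)=\sum_\alpha h_0(T_\alpha).
\]
Otherwise, let both be infinite. We write $\Theta_D(e)$ for the part of the second sum with $|\alpha|\le D$.

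\begin{lem}\label{lem.Instances}
Let $e$ be an echo model.
\begin{itemize}
\item[(i)] Suppose $\Gamma(e)<\infty$. For any series $\delta_l$ with $\|\delta_l\|\le1$, the network is stable for $e(\delta)$ and $\|R(e(\delta))\|\le\Gamma(e)$. For instances, also $h_0(T(e(\delta)))\le\Theta(e)$.
\item[(ii)] If $e$ is admissible, then $\Gamma(e)\le\Gamma$ and $\Theta(e)\le\theta^\star$.
\end{itemize}
\end{lem}
\begin{pf}
Substituting $w=\delta$ is a ring homomorphism that does not increase the norm. This gives the first part of (i). For an instance, each $\delta^\alpha$ is a probability polynomial, so $h_0(\delta^\alpha T_\alpha)\le h_0(T_\alpha)$. Summing over $\alpha$ gives the second part.

For (ii), we may assume that the network is stable on $\K$. Fix $D\ge1$ and let $Q=(n+1)^{2D}+1$. We choose integers $m_1,\ldots,m_n$ in $[DQ+1,DQ+Q]$ such that $\alpha\mapsto\alpha\cdot m$ is injective on $|\alpha|\le D$. This can be done one integer at a time. Indeed, there are fewer than $Q$ pairs of such multi-indices, and a pair whose last differing coordinate is $l$ excludes at most one value of $m_l$. Note that $\alpha\cdot m\le D(D+1)Q$ holds exactly when $|\alpha|\le D$.

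Let $S$ be a multiple of $4$, and let $g$ be the instance with $\delta_l=z^{Sm_l}$. As formal power series,
\[
T(g)=\sum_\alpha z^{S\alpha\cdot m}T_\alpha.
\]
For $|\alpha|\le D$, let $\chi_\alpha$ equal $1$ on $S\alpha\cdot m+[0,S/2]$ and fall linearly to $0$ over $S/4$ steps on each side. These are windows of scale $S/2$ with disjoint supports. They all end before any term with $|\alpha|>D$ begins. Let $t_S$ be the total norm of the parts of degree above $S/2$ of the $T_\alpha$ with $|\alpha|\le D$. Then
\[
\sum_{|\alpha|\le D}\|\chi_\alpha\odot T(g)-z^{S\alpha\cdot m}T_\alpha\|\le2t_S,
\]
and Lemma \ref{lem.Windows} gives
\begin{equation}\label{eq.Separate}
\Theta_D(e)\le(1+C/S)\,h_0(T(g))+Ct_S.
\end{equation}
Since $g\in\K$, letting $S\to\infty$ and then $D\to\infty$ proves $\Theta(e)\le\theta^\star$. The same argument with $R$ and $\|\cdot\|$ in place of $T$ and $h_0$ proves $\Gamma(e)\le\Gamma$. \eop
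\end{pf}

For the standard uncertainty model of robust control, a single echo model already gives the answer.

\begin{cor}\label{cor.Ball}
Suppose each component is SISO and has only the contract $\U$, the global assumptions are symmetric under $d\mapsto-d$, and $\Gamma<\infty$. Then $\theta^\star=\Theta(e)$ for $e=(w_1,\ldots,w_N)$.
\end{cor}
\begin{pf}
The model is admissible, so $\Theta(e)\le\theta^\star$ and $\Gamma(e)<\infty$. For $g\in\K$ we therefore have $T(g)=\sum_\alpha g^\alpha T_\alpha$. By symmetry, $h_0(g^\alpha T_\alpha)\le\|g^\alpha\|h_0(T_\alpha)\le h_0(T_\alpha)$. \eop
\end{pf}

\section{Computational Tools for Verification}\label{sec.Tools}
We now use echo models to compute $\theta^\star$ and to bound the orders that matter. We then determine when the computation terminates, and treat long cascades and $\ell_2$-gain contracts.

\subsection{Verifying a Network}
Let $\Gamma_L$ and $\theta_L$ be the maxima of $\Gamma(e)$ and $\Theta(e)$ over the finite set $\E_L$.

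\begin{thm}\label{thm.Main}
Under Assumption \ref{as.Main}, $\Gamma_L\le\Gamma$ and $\theta_L\le\theta^\star$. If $L\ge C\Gamma_L$, then
\begin{equation}\label{eq.Sandwich}
\Gamma\le2\Gamma_L,\qquad\theta^\star\le\theta_L+C\Gamma_L^2/L.
\end{equation}
Consequently, there is an algorithm that takes rational data and $\eps>0$, halts if and only if $\Gamma<\infty$, and then returns an interval of length at most $\eps$ containing $\theta^\star$.
\end{thm}
\begin{pf}
The first claim is Lemma \ref{lem.Instances}(ii). For the second, take $g\in\K$ and write $g=g'+\Delta$, where $g'$ is an instance of a model in $\E_L$ and $\|\Delta\|\le C/L$. Lemma \ref{lem.Instances}(i) gives $\|R(g')\|\le\Gamma_L$ and $h_0(T(g'))\le\theta_L$. For $L\ge C\Gamma_L$ we have $\|R(g')M\Delta\|\le1/2$. A Neumann series then shows that the network is stable for $g$, with $\|R(g)\|\le2\Gamma_L$. Moreover,
\[
R(g)-R(g')=R(g')M\Delta R(g).
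\]
Since $\Gamma_L\ge1/\|I-Mg'\|\ge c$, we get $\|T(g)-T(g')\|\le C\Gamma_L^2/L$. This proves \eqref{eq.Sandwich}.

For the algorithm, note that $\Gamma(e)<\infty$ holds exactly when $I-Me$ has an inverse of finite norm. As polynomials are dense, this holds exactly when some polynomial matrix $X(z,w)$ with rational coefficients satisfies $\|I-X(I-Me)\|<1$. Such an $X$ can be found by search. Given $X$, a Neumann series approximates $R(e)$ in norm with a known error. Lemma \ref{lem.Windows} then yields $\Gamma(e)$ and $\Theta(e)$ to any precision.

Run these computations for all $L$ and all $e\in\E_L$ in parallel. Stop when some $L$ is found to satisfy $L>C\Gamma_L$ and $C\Gamma_L^2/L<\eps/2$, and evaluate $\theta_L$ within $\eps/4$. If the procedure stops, then $\Gamma<\infty$ by \eqref{eq.Sandwich}. If $\Gamma<\infty$, then every large $L$ qualifies, because $\Gamma_L\le\Gamma$. \eop
\end{pf}

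\subsection{Bounding the Order}
The models in $\E_L$ have exponentially many echoes. Sampling reduces their number and gives an explicit bound on the order.

\begin{thm}\label{thm.Order}
Fix a network satisfying Assumption \ref{as.Main} with $\Gamma<\infty$. For every $\eps\in(0,1/2)$, some polynomial $g\in\K$ of degree at most $\exp(C\log^2(1/\eps))$ satisfies $h_0(T(g))\ge\theta^\star-\eps$.
\end{thm}
\begin{pf}
In this proof, constants also depend on $\Gamma$, and $L$ is large. First consider any admissible model $e$ of degree less than $2L$. For small $c$, the dilation $(z,w)\mapsto((1+c/L)z,(1+c)w)$ changes $I-Me$ by at most $1/(2\Gamma)$ in norm. Since $\Gamma(e)\le\Gamma$, the dilated matrix has an inverse of norm at most $2\Gamma$, which is the dilation of $R(e)$. Therefore
\[
\sum_{\alpha,t}(1+c)^{|\alpha|}(1+c/L)^t|T_{\alpha,t}|\le C.
\]
We can thus fix $D=O(\log L)$ and $S=O(L\log L)$, with $S\ge L$, such that every such model has $\Theta(e)-\Theta_D(e)\le1/L$ and $t_S\le1/L$.

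By Theorem \ref{thm.Main}, some $e\in\E_L$ has $\Theta_D(e)\ge\theta^\star-C/L$. If all its echoes vanish, its head is the required system. Otherwise, the part of $T(f_0+x)$ of degree $s$ in $x$ has the form $T^{(s)}(x,\ldots,x)$, where $T^{(s)}$ is symmetric and multilinear over the ring of stable series. By positive homogeneity of $h_0$,
\begin{equation}\label{eq.Multi}
\sum_{|\alpha|=s}h_0(T_\alpha)=\sum_{l_1,\ldots,l_s\ge1}h_0\big(T^{(s)}(f_{l_1},\ldots,f_{l_s})\big).
\end{equation}
Let $\nu=L^3$. Draw indices $l(1),\ldots,l(\nu)$ independently, with probabilities $p_l$ proportional to $\|f_l\|$, and set
\[
e'=f_0+\sum_{j=1}^\nu w_j\frac{f_{l(j)}}{\nu p_{l(j)}}.
\]
Apply \eqref{eq.Multi} to $e'$ and keep only the terms with distinct sample indices. All terms are nonnegative, so
\[
\mathbb E\,\Theta_D(e')\ge(1-D^2/\nu)\Theta_D(e).
\]
The mean of $\cost_r(e')$ is $\cost_r(e)\le1-1/L$, and each sample contributes at most $C/\nu$. By Hoeffding's inequality, $e'$ fails to be admissible with probability at most $C\exp(-cL)$. By \eqref{eq.Series}, every outcome has $\Theta_D(e')\le C^D$, which is polynomial in $L$. Hence some admissible outcome has $\Theta_D(e')\ge\theta^\star-C/L$.

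Apply \eqref{eq.Separate} to this outcome. It gives $g\in\K$ with $h_0(T(g))\ge\theta^\star-C/L$ and degree at most
\[
2L+S(D+1)\big((\nu+1)^{2D}+1\big)\le\exp(C\log^2L).
\]
Taking $L=\lceil C/\eps\rceil$ completes the proof. \eop
\end{pf}

\subsection{From Stability to Peak Gain}
Both theorems require a peak gain that is bounded uniformly over all orders. We now show that robust stability is enough. The proof uses two observations.

First, suppose $|\zeta|=1$ and $\zeta$ is not a root of unity. Its powers are dense in the unit circle, so
\begin{equation}\label{eq.Phases}
\begin{gathered}
\text{every complex $x$ with $|x|<1$ equals $\delta(\zeta)$}\\
\text{for some probability polynomial $\delta$.}
\end{gathered}
\end{equation}
Second, if the $F_\alpha$ are holomorphic on $|z|\le1+\kappa$, then Cauchy's formula bounds $|F_{\alpha,t}|$ by $(1+\kappa)^{-t}$ times the mean of $|F_\alpha|$ on the boundary circle. Summing gives
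\begin{equation}\label{eq.Cauchy}
\sum_\alpha\|F_\alpha\|\le\Big(1+\frac1\kappa\Big)\sup_{|z|=1+\kappa}\sum_\alpha|F_\alpha(z)|.
\end{equation}

We also need an exact form of Lemma \ref{lem.Cover}. Given $e\in\E_L$, add one echo for each scalar entry of each component, equal to the constant $C/L$ in that entry and zero elsewhere. Call the result $\hat e$. The added echoes absorb the approximation error. Thus every $g\in\K$ equals $\hat e(\delta)$ for some $e\in\E_L$ and some series with $\|\delta_l\|\le1$.

\begin{thm}\label{thm.Peak}
Under Assumption \ref{as.Main}, the following are equivalent: (i) the network is robustly stable; (ii) $\beta<\infty$; (iii) $\Gamma<\infty$. If all components are SISO, then
\begin{equation}\label{eq.Peak}
\Gamma\le C\beta^{N/2+3}.
\end{equation}
Here $C$ depends only on the component contracts, on $g^\circ$, on the block structure, and on numbers $\varrho>1$ and $\mu$ such that $M$ is holomorphic with $|M(z)|\le\mu$ for $|z|\le\varrho$.
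\end{thm}
\begin{pf}
Suppose (iii) holds. Any $g$ that satisfies the contracts with bound $1+\eta$ can be moved into $\K$ by mixing it with $g^\circ$, which changes it by at most $C\eta$. For small $\eta$, a Neumann series gives (i).

Suppose (i) holds and (ii) fails. Then there are $g^j\in\K$ and points $\zeta_j$ on the unit circle, none a root of unity, such that $|R(g^j)(\zeta_j)|\to\infty$. The matrices $M(\zeta_j)g^j(\zeta_j)$ are bounded, so they have eigenvalues $\lambda_j\to1$. By \eqref{eq.Phases}, there are real polynomials $\psi_j$ with $\psi_j(\zeta_j)=1/\lambda_j-1$ and $\|\psi_j\|\to0$. For large $j$, the tuple $(1+\psi_j)g^j$ satisfies the contracts with bound $1+\eta$. It also makes $I-Mg$ singular at $\zeta_j$, contradicting (i).

Suppose (ii) holds. Set $L=\lceil C\beta\rceil$, $\eta=c/\beta$ and $\kappa=c/(\beta L)$, and take $e\in\E_L$. By Lemma \ref{lem.Instances}(i), it suffices to bound $\Gamma(\hat e)$. If $\zeta$ is as in \eqref{eq.Phases} and all $|w_l|<1$, then $e(\zeta,w)$ is the value at $\zeta$ of an instance. Hence $I-M(\zeta)e(\zeta,w)$ has an inverse of spectral norm at most $\beta$. By continuity, this holds whenever $|\zeta|=1$ and all $|w_l|\le1$.

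Now let $1\le|z|\le1+\kappa$ and $|w_l|\le1+\eta$. The matrix $M(z)\hat e(z,w)$ differs from the value of $Me$ at $(z/|z|,w/(1+\eta))$ by at most
\[
C(\kappa L+\eta+1/L)\le1/(2\beta).
\]
So $I-M\hat e$ has an inverse of spectral norm at most $2\beta$ on this set. The network is also stable for the head. It follows from \eqref{eq.Series} that the coefficients $R_\alpha$ of $R(\hat e)$ are holomorphic on $|z|\le1+\kappa$.

Fix $|z|=1+\kappa$, and let $n$ be the number of echoes of $\hat e$. Parseval's identity on the torus $|w_l|=1+\eta$ and the Cauchy--Schwarz inequality give
\begin{align}\label{eq.Parseval}
\sum_\alpha|R_\alpha(z)|&\le C\beta\Big(\sum_\alpha(1+\eta)^{-2|\alpha|}\Big)^{1/2}\nonumber\\
&\le C\beta(1+1/\eta)^{n/2}.
\end{align}
By \eqref{eq.Cauchy}, $\Gamma(\hat e)$ is finite. As $\E_L$ is finite, (iii) follows.

For SISO components we can replace $n$ by $N$ in \eqref{eq.Parseval}. With $z$ still fixed, let
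\[
\sigma_i=\sum_l|f_l(z)|,\qquad x_i=\frac1{\sigma_i}\sum_lw_lf_l(z),
\]
where the sums run over the echoes of component $i$. The added echoes ensure $\sigma_i>0$. The inverse depends on $w$ only through $x=(x_1,\ldots,x_N)$, and $x$ ranges over the whole polydisc of radius $1+\eta$. Its expansion in $x$ therefore satisfies \eqref{eq.Parseval} with $N$ in place of $n$. Each $x_i$ has norm one as a polynomial in $w$, so passing back to $w$ does not increase the norm. Now \eqref{eq.Cauchy} gives $\Gamma(\hat e)\le C\kappa^{-1}\beta\eta^{-N/2}\le C\beta^{N/2+3}$. \eop
\end{pf}

The algorithm of Theorem \ref{thm.Main} therefore halts precisely on the robustly stable networks. For those, it decides correctness of the design whenever $\theta^\star\ne1$.

\subsection{Verifying Cascades of Any Length}
For a cascade, the gap between the two gains is only polynomial in the number of components. Let $\K$ be the set of implementations of one SISO component, and let $M_0$ and $M_1\ne0$ be known stable SISO systems of finite order. Define
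\begin{align*}
\gamma_N&=\sup_{g_1,\ldots,g_N\in\K}\Big\|\prod_{i=1}^N(M_0+M_1g_i)\Big\|,\\
\rho&=\sup_{g\in\K}\|M_0+M_1g\|_\infty.
\end{align*}
The stages may all differ, and their orders may grow with $N$. Assumption \ref{as.Main}(c) implies $\rho>0$.

\begin{thm}\label{thm.Cascade}
Under Assumption \ref{as.Main}, there is a constant $C$, independent of $N$, such that
\[
\rho^N\le\gamma_N\le CN^2\rho^N.
\]
For fixed contracts and $M_0,M_1$, the rate $\rho$ can be found within $\eps$ from linear programs whose number and size are polynomial in $1/\eps$.
\end{thm}
\begin{pf}
For the lower bound, take identical stages and use $\|F^N\|\ge\|F\|_\infty^N$. For an echo model $e$, put
\[
\sigma(e,z)=|(M_0+M_1f_0)(z)|+\sum_{l\ge1}|(M_1f_l)(z)|.
\]
If $e$ is admissible, then $\sigma(e,\zeta)\le\rho$ on the unit circle. This follows by using \eqref{eq.Phases} to align the phases of the terms, and then by continuity.

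Take $L=\lceil CN\rceil$ and $\kappa=c/L^2$. For $e\in\E_L$ and $|z|=1+\kappa$,
\[
\sigma(\hat e,z)\le\rho+C(\kappa L+1/L)\le\rho+C/N.
\]
Write each $g_i$ as a substitution in a model $\hat e_i$, using separate variables for different stages. The moduli of the coefficients of $\prod_i(M_0+M_1\hat e_i)$, as a polynomial in $w$, sum to $\prod_i\sigma(\hat e_i,z)$. By \eqref{eq.Cauchy},
\[
\gamma_N\le(1+1/\kappa)(\rho+C/N)^N\le CN^2\rho^N.
\]

To compute $\rho$, take $L=\lceil C/\eps\rceil$. By Lemma \ref{lem.Cover}, $\rho$ is within $C/L$ of the supremum of $\sigma(e,\zeta)$ over $|\zeta|=1$ and admissible $e$ of degree less than $2L$. This function is $CL$-Lipschitz in $\zeta$, so $L^2$ equally spaced points suffice. At each point, sort the echoes into $L$ groups by the argument of $(M_1f_l)(\zeta)$, and add up each group. Costs do not increase, and $\sigma$ decreases by at most $C/L$. Up to an error $C/L$, it remains to maximize the linear function
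\[
\operatorname{Re}\Big(\omega_0(M_0+M_1f_0)(\zeta)+\sum_{l=1}^L\omega_l(M_1f_l)(\zeta)\Big),
\]
where $\omega_1,\ldots,\omega_L$ are the $L$-th roots of unity and $\omega_0$ is any one of them. Replace each $h_r$ by $h_r^L$, with a common degree bound. By Lemma \ref{lem.Windows} and mixing with $g^\circ$, this changes the maximum by at most $C/L$. By LP duality, the admissibility constraints now have a linear description of size polynomial in $L$. \eop
\end{pf}

\subsection{Adding Contracts on the $\ell_2$-Gain}
The abstract framework of \cite{Sharf2020} also contains bounds on the $\ell_2$-gain. Suppose that $\K$ is further restricted by finitely many conditions
\begin{equation}\label{eq.L2}
\|a'_rg+b'_r\|_\infty\le1,
\end{equation}
where $a'_r,b'_r$ are polynomial matrices and each condition involves one component. Define $\theta^\star$, $\Gamma$ and $\beta$ with this smaller set. Call a model admissible if its costs are at most one and its \emph{head} satisfies \eqref{eq.L2} strictly.

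\begin{thm}\label{thm.Mixed}
Suppose that Assumption \ref{as.Main} holds, that all sets of assumptions are symmetric, and that $g^\circ$ satisfies \eqref{eq.L2} strictly. Then Lemma \ref{lem.Cover} holds with admissible models, and Lemma \ref{lem.Instances} and Theorem \ref{thm.Main} remain true.
\end{thm}
\begin{pf}
In Lemma \ref{lem.Cover}, the expression $a'_r(\chi_0\odot g)+b'_r$ is within $C/L$ of $\chi_0\odot(a'_rg+b'_r)$. The latter is a Fej\'er mean, so its $\ell_2$-gain is at most one. Rounding, mixing with $g^\circ$ and testing the candidates now work for \eqref{eq.L2} as they did for the costs. Lemma \ref{lem.Instances}(i) does not involve $\K$.

For Lemma \ref{lem.Instances}(ii), fix $D$ and replace $e$ by
\[
e^\nu=f_0+\frac1\nu\sum_{l=1}^n\sum_{j=1}^\nu s_{lj}w_{lj}f_l,\qquad s_{lj}=\pm1.
\]
By symmetry, the costs are unchanged. By \eqref{eq.Multi} and its analogue for $R$, so are $\Theta_D$ and $\sum_{|\alpha|\le D}\|R_\alpha\|$. The instances used in the proof of that lemma are
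\[
f_0+\sum_lq_l(z^S)f_l,\qquad q_l(z)=\frac1\nu\sum_js_{lj}z^{m_{lj}},
\]
where the distinct exponents $m_{lj}$ are bounded by a polynomial in $\nu$. For any $\nu$ distinct exponents in $[0,\bar m]$, $\bar m\ge2$, there are signs with $\|\sum_js_jz^{m_j}\|_\infty\le C\sqrt{\nu\log\bar m}$ (\cite{Salem1954}). Hence we can arrange that $\|q_l\|_\infty\to0$ as $\nu\to\infty$. For large $\nu$, these instances satisfy \eqref{eq.L2} for every $S$, and the proof of (ii) applies. The proof of Theorem \ref{thm.Main} then goes through unchanged. \eop
\end{pf}

\section{Examples}\label{sec.Examples}
In the following examples, all components are SISO and have the unit contract $\U$, and the global assumption is $|d(k)|\le1$. Thus $\theta^\star$ is the worst-case peak gain.

\subsection{Conservatism of Signal-Level Tests}
Connect $N$ components in cascade, and follow each by the filter $F=(1+z-z^2)/3$. We have $\|F\|=1$ and $\|F\|_\infty=\sqrt5/3$. The composed contract allows the last component any output bounded by one, so it certifies no bound below $1$. By Corollary \ref{cor.Ball} and the Cauchy--Schwarz inequality,
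\[
\theta^\star=\|F^N\|\le\sqrt{2N+1}\,(\sqrt5/3)^N.
\]
With feedback, the gap can be infinite. Close the loop around one component with $M=1.2zF$. Since $\|M\|_\infty<1$, the network is robustly stable and $\Gamma<\infty$. Since $\|M\|>1$, a time-varying component of peak gain at most one can destabilize it (\cite{Khammash1991}).

\subsection{Lower Bounds}
Let $b(x)=(x-1/2)/(1-x/2)$. It maps the closed unit disc to itself, and $\|b\|=2$. The equations
\[
u_i=v_{i-1}+y_i/2,\quad y_i=g_iu_i,\quad v_i=y_i-u_i/2
\]
define a section with $v_i=b(g_i)v_{i-1}$. By Corollary \ref{cor.Ball}, a cascade of $N$ sections has $\theta^\star=2^N$, although its $\ell_2$-gain is at most one. A SISO system of order $n$ satisfies $\|T\|\le(2n+1)\|T\|_\infty$ (\cite{Boyd1987}). Hence the total order must be exponential in $N$ to come within a constant factor of the worst case.

Next take $N-1$ sections and close an outer loop by
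\[
y_N=g_Nv_{N-1},\qquad v=v_0=d+\lambda b(z)y_N,
\]
where $0<\lambda<1$. The small-gain theorem gives $\beta\le C/(1-\lambda)$, and the constant in \eqref{eq.Peak} does not depend on $\lambda$. It is known that $\|b^s\|\ge c\sqrt s$ (\cite{Girard1973}). Corollary \ref{cor.Ball} therefore gives
\[
\theta^\star=\sum_{s\ge0}\lambda^s\|b^s\|^N\ge c(1-\lambda)^{-N/2-1}.
\]
Since $\theta^\star\le C\Gamma$, we get $\Gamma\ge c\beta^{N/2+1}$. As $\lambda\to1$, $\Gamma$ tends to infinity, and so does $\beta$ by \eqref{eq.Peak}. The exponent in \eqref{eq.Peak} thus cannot be lowered below $N/2+1$.

\subsection{The Effect of an $\ell_2$-Gain Contract}
Add the requirement $\|g_i\|_\infty\le\eps$ to every component of a network with $\Gamma<\infty$. The model $(w_1,\ldots,w_N)$ has head zero, so it stays admissible. By Theorem \ref{thm.Mixed} and Corollary \ref{cor.Ball}, the worst-case peak gain does not decrease at all, however small $\eps>0$ is.

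Now take one component, $M=z$ and $\eps=1/2$. Then $\beta\le2$. However, the model $e=w_1$ has $R(e)=\sum_sz^sw_1^s$, so $\Gamma=\infty$. This recovers the phenomenon studied by \cite{Nikolski1999}. It shows that Theorem \ref{thm.Peak} relies on the contracts being linear.

\subsection{A Vehicle String}
Suppose that each vehicle in a string responds to the acceleration of its predecessor through $M_0+M_1g_i$, where
\[
M_0=\frac{(1+z)(3+6z-z^2)}{16},\qquad M_1=\frac{(1-z)^2}8.
\]
A single vehicle can have peak gain $\|M_0\|+\|M_1\|=13/8$. Chaining these bounds gives $(13/8)^N$. On the unit circle, with $s=|1-z|/2$, we have $|3+6z-z^2|^2=64-48s^4$. Hence $|M_0|\le\sqrt{1-s^2}\le1-s^2/2$, while $|M_1|=s^2/2$. As $M_0(1)=1$, we get $\rho=1$. By Theorem \ref{thm.Cascade}, the amplification along any such string is at most $CN^2$, whatever the orders of the vehicles.

\section{Conclusions and Future Research}
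We determined the worst case of a network over all LTI components that satisfy bounded, strictly feasible linear contracts and start at rest. For rational data it is computable to any precision on every robustly stable network. Robust stability alone bounds the peak gain over all orders, and SISO cascades admit an LP test for their growth rate.

The general algorithm enumerates a very large family of models, and we make no claim that it is efficient. It also does not settle the boundary case $\theta^\star=1$. Further work could seek a polynomial bound like \eqref{eq.Peak} for multivariable components, and could admit unbounded assumptions or nonzero initial states. Another open direction is to allow contracts on subnetworks among the hypotheses, as these couple the unknown components.

\end{document}
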